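# EXACT LIMITS TO IMPROVING BRIDGE SAMPLING WITH INDEPENDENT DRAWS

Claude

*Autonomous unpublished manuscript*

*Abstract:* Meng and Wong (1996) showed that their iterated estimator $\hat r_O$ of a ratio $r$ of normalizing constants has the smallest asymptotic variance among bridge estimators. We ask whether any estimator can have smaller error probabilities. The densities have a common support, and an estimator may use the draws and the unnormalized densities, but not the base measure. For two densities and independent draws, we show that $\{\hat r_O\ge t\}$ is a Neyman–Pearson region at every sample size, for every threshold $t$ inside the range of the density ratio. An estimator that overshoots less often on one problem must therefore undershoot more often on another, which we construct. On any given problem, no estimator that is consistent under all bounded reweightings of the base measure has a better error exponent at any such threshold. If the density ratio has no atoms, a correction of at most one sixth of a draw gives the asymptotically smallest tail probabilities, constant factor included, among estimators with median bias $o(n^{-1/2})$ under all these reweightings. In contrast, the "oracle" bridge built from the true $r$ has a strictly worse exponent at every such threshold $t\ne r$. The optimality of the exponent extends to any fixed number of densities. An example shows that it has no counterpart for general Markov chain draws.

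*Key words and phrases:* Bahadur bound, Bennett acceptance ratio, bridge sampling, finite-sample optimality, large deviations, median bias, Neyman–Pearson lemma, reverse logistic regression.

## 1. Motivation and Summary

Let $q_1$ and $q_2$ be positive functions on a space $\Omega$ with base measure $\nu$, and put

$$c_i=\int q_i\,d\nu\in(0,\infty),\qquad p_i=q_i/c_i,\qquad r=c_1/c_2 .$$

We have $n_i\ge1$ draws $w_{i1},\dots,w_{in_i}$ from $p_i$, all independent except in Section 8. Write $n=n_1+n_2$ and $s_i=n_i/n$. Each $\alpha>0$ with $\int\alpha q_1q_2\,d\nu<\infty$ defines a consistent bridge estimator

$$\hat r_\alpha=\frac{n_2^{-1}\sum_j q_1(w_{2j})\alpha(w_{2j})}{n_1^{-1}\sum_j q_2(w_{1j})\alpha(w_{1j})}. \tag{1.1}$$

A special role is played by the family

$$\alpha_t=\frac1{s_1q_1+s_2tq_2},\qquad t>0. \tag{1.2}$$

Meng and Wong (1996), hereafter MW, proved that the asymptotic variance of (1.1) is smallest at the oracle choice $\alpha_r$, a result stated by Bennett (1976). They also proved that the iteration $t\mapsto\hat r_{\alpha_t}$ converges, and that its limit $\hat r_O$ has the same asymptotic variance as the oracle.

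These results concern errors of size $n^{-1/2}$ as $n\to\infty$. A user who computes a Bayes factor or a free-energy difference often needs something else: a small chance that the answer, from the draws at hand, is wrong by a factor of two or ten. Estimators with equal asymptotic variances can differ greatly in this respect. The best finite-sample lower bound we know, due to Micaletto (2026), determines the attainable error up to a constant factor once the sample is large enough.

This paper gives lower bounds with no such factor. They rest on one observation, made in Section 2: the best bridge for keeping the estimate on the correct side of a threshold $t$ is $\alpha_t$, not $\alpha_r$, and $\hat r_O$ uses this bridge for all $t$ at once. Section 3 gives the consequences at a fixed sample size. Section 4 finds the best error exponent and the best constant in front of it. Sections 5 and 6 show that fixed bridges, including the oracle, fall short. Sections 7 and 8 treat several densities and dependent draws. Related work is discussed in Section 9.

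## 2. A Simple Change of Measure

Some restriction on estimators is needed, since $r$ is determined by $q_1,q_2$ and $\nu$. Following Kong et al. (2003), we treat $\nu$ as the unknown. A *reweighting* of $\nu$ is a measure $h\nu$ with $h$ bounded above and away from zero. An *estimator* is a possibly randomized function of the draws. It may depend on $q_1$ and $q_2$ in any way, but the same function is used for every reweighting. A sequence of estimators is *consistent* if it converges in probability to the true ratio under every reweighting.

The estimators (1.1) and all iterates in MW are consistent in this sense. Quadrature, and transformations that rely on the geometry of $\nu$, are not covered. For estimators that use only the values of $l=q_1/q_2$, reweighting is the same as multiplying both $q_i$ by $h$.

We assume that $l$ is not almost everywhere constant. Its essential infimum and supremum then satisfy $0\le l_-<r<l_+\le\infty$. Limits in $n$ are taken with $s_1$ fixed. Results stated for overestimation also hold for underestimation, by exchanging the two densities.

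For $t>0$ define

$$u_t=s_1q_1\alpha_t=\frac{s_1l}{s_1l+s_2t},\qquad Z_t=\sum_{i,j}u_t(w_{ij})-n_1=\sum_j u_t(w_{2j})-\sum_j\{1-u_t(w_{1j})\}.$$

This is the score function in (A.5) of MW. It decreases strictly in $t$ from $n_2$ to $-n_1$, and its root is $\hat r_O$. Since $1-u_t=s_2tq_2\alpha_t$,

$$\{\hat r_O\ge t\}=\{Z_t\ge0\}=\{\hat r_{\alpha_t}\ge t\}. \tag{2.1}$$

Now consider the reweightings $\nu_{t,\lambda}=\exp(\lambda u_t)\,\nu$ for real $\lambda$. Let $r(t,\lambda)$ be the ratio and $P_{t,\lambda}$ the joint law of the draws under $\nu_{t,\lambda}$. Let $P$ be their law under $\nu$, and $E_i$ the expectation under $p_i$. Both densities are multiplied by the same function, so

$$\frac{dP_{t,\lambda}}{dP}=\exp\{\lambda Z_t-nK_t(\lambda)\},\qquad K_t(\lambda)=\sum_{i=1}^2s_i\log E_i\,e^{\lambda(u_t-s_1)}. \tag{2.2}$$

Thus the score of MW is, up to an affine change, the exact log likelihood ratio between two problems with the same $q_1$ and $q_2$.

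**Lemma 1.** *Let $t\in(l_-,l_+)$. The map $\lambda\mapsto r(t,\lambda)$ is an increasing bijection from the real line onto $(l_-,l_+)$. The point $\lambda_t$ at which $r(t,\lambda_t)=t$ is the unique minimizer of $K_t$.*

**Proof.** Let a prime on $E$ or $c$ refer to $\nu_{t,\lambda}$. Then $r(t,\lambda)=E_2'(l)$. Its derivative in $\lambda$ is the covariance of $l$ and $u_t$ under $E_2'$, which is positive because $u_t$ is a strictly increasing function of $l$. As $\lambda\to\infty$, the law of $l$ concentrates near $l_+$, so $r(t,\lambda)\to l_+$. The other limit follows from $1/r(t,\lambda)=E_1'(1/l)$. Finally, $K_t$ is strictly convex, and

$$\frac{dK_t}{d\lambda}=s_2E_2'(u_t)-s_1E_1'(1-u_t)=\frac{s_1s_2}{c_1'}\{r(t,\lambda)-t\}\int q_1q_2\alpha_t\,d\nu_{t,\lambda}.\qquad\square$$

Write $\nu_t$ and $P_t$ for the problem with $\lambda=\lambda_t$, whose true ratio is $t$. Define

$$I(t)=-K_t(\lambda_t).$$

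By Lemma 1, $\lambda_t$ has the sign of $t-r$, and $I(t)>0$ for $t\ne r$.

## 3. Optimality at Every Sample Size

Let $\lambda>0$, let $d$ be real, and let $B$ be any event. The product $(1_B-1_{\{Z_t\ge d\}})(e^{-\lambda Z_t}-e^{-\lambda d})$ is nonnegative. Integrating it under $P_{t,\lambda}$ and using (2.2) gives the Neyman–Pearson inequality

$$P(B)-P(Z_t\ge d)\ \ge\ e^{nK_t(\lambda)-\lambda d}\{P_{t,\lambda}(B)-P_{t,\lambda}(Z_t\ge d)\}. \tag{3.1}$$

Equality holds if and only if $B$ and $\{Z_t\ge d\}$ agree almost surely outside $\{Z_t=d\}$.

**Theorem 1.** *Let $r<t\le r'<l_+$. Choose $\lambda$ with $r(t,\lambda)=r'$, and put $P'=P_{t,\lambda}$ and $C=e^{nK_t(\lambda)}$. For all $n_1,n_2$ and every estimator $T$,*

$$P(T\ge t)+C\,P'(T<t)\ \ge\ P(\hat r_O\ge t)+C\,P'(\hat r_O<t). \tag{3.2}$$

*Equality holds if and only if $\{T\ge t\}$ and $\{\hat r_O\ge t\}$ agree almost surely outside $\{\hat r_O=t\}$.*

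**Proof.** Lemma 1 gives $\lambda>0$. Take $B=\{T\ge t\}$ and $d=0$ in (3.1), and use (2.1). $\square$

**Corollary 1.** *Suppose $l_-=0$ and $l_+=\infty$. Fix $n_1,n_2$ and one factor $\gamma>1$. Suppose that under every reweighting, with law $P'$ and ratio $r'$,*

$$P'(T\ge\gamma r')\le P'(\hat r_O\ge\gamma r')\quad\text{and}\quad P'(T<r'/\gamma)\le P'(\hat r_O<r'/\gamma).$$

*Then $T=\hat r_O$ almost surely.*

**Proof.** Given $t>0$, apply Theorem 1 to the two members of $\{\nu_{t,\lambda}\}$ whose ratios are $t/\gamma$ and $\gamma t$. The hypothesis forces equality in (3.2). All reweightings have the same null sets, so almost surely no positive rational $t$ lies strictly between $T$ and $\hat r_O$. $\square$

Theorem 1 allows a gain on one problem at the cost of a loss on another, as a constant estimator shows. The next result says that such a gain requires bias. For $-n_1<d<n_2$, let $\hat r^{[d]}$ be the root in $t$ of

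$$\sum_{i,j}u_t(w_{ij})=n_1+d. \tag{3.3}$$

Thus $\hat r^{[0]}=\hat r_O$, and $\hat r^{[d]}$ changes the count on the right side by $d$ draws. Since $-dZ_t/d\log t=\sum u_t(1-u_t)$ is of order $n$, a bounded $d$ moves the estimate by $O_p(1/n)$.

**Theorem 2.** *Let $n_1,n_2\ge3$ and $r<t<l_+$, and let $T$ be any estimator.*

*(a) If $P_t(T\ge t)\ge P_t(\hat r_O\ge t)$, then $P(T\ge t)\ge P(\hat r_O\ge t)$.*

*(b) If $P_t(T\ge t)\ge1/2$, then $P(T\ge t)\ge P(\hat r^{[2]}\ge t)$.*

*(c) On every problem, $\hat r^{[-2]}$ is at least the true ratio with probability at least $1/2$.*

**Proof.** Part (a) is Theorem 1 with $r'=t$.

For the rest, let $Z$ be a sum of independent centered variables, each bounded by one in absolute value, and let $v$ be its variance. We claim that $\Pr(Z\ge2)\le1/2$. If $v\le4$, Cantelli's inequality gives the bound $v/(v+4)\le1/2$. Suppose $v>4$. The third absolute moments sum to at most $v$. By the Berry–Esseen theorem with constant $0.56$ (Shevtsova (2010)), the distribution function of $Z/\sqrt v$ is therefore within $0.56/\sqrt v$ of the standard normal one, $\Phi$. Since $\Phi(x)\ge1/2+0.34x$ on $[0,1]$,

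$$\Pr(Z\ge2)\le\frac12-\frac{0.68}{\sqrt v}+\frac{0.56}{\sqrt v}<\frac12 .$$

By the proof of Lemma 1, $Z_t$ is such a sum whenever $t$ is the true ratio. Part (b) now follows from (3.1) with $\lambda=\lambda_t$ and $d=2$. Part (c) is the claim applied to $-Z_r$. $\square$

Consider all estimators that, under every reweighting, reach the true ratio at least half of the time. By Theorem 2, the least value of $P(T\ge t)$ in this class lies between $P(\hat r^{[2]}\ge t)$ and $P(\hat r^{[-2]}\ge t)$. No condition on the amount of overlap or on the size of these probabilities is needed.

## 4. Optimality at Every Tolerance

We now fix $t$ and let $n$ grow. For probability measures $R=(R_1,R_2)$, put $\Delta(R\,|\,\nu)=\sum_is_i\,\mathrm{KL}(R_i\|p_i)$, where KL is the Kullback–Leibler divergence. We use the following standard fact, for any number of samples.

**Lemma 2.** *Suppose $\Delta(R\,|\,\nu)<\infty$. Suppose also that, along a sequence of sample sizes, events $B_n$ have probabilities bounded away from zero when the samples are drawn independently from the $R_i$. Then, along that sequence, $\liminf n^{-1}\log P(B_n)\ge-\Delta(R\,|\,\nu)$.*

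**Proof.** Fix $\eta>0$. By the law of large numbers, the log likelihood ratio of $R$ to $P$ is at most $n(\Delta+\eta)$ with $R$-probability tending to one. The intersection of this event with $B_n$ has $P$-probability at least a constant times $e^{-n(\Delta+\eta)}$ for large $n$. $\square$

**Theorem 3.** *Let $r<t<l_+$. For all sample sizes, $P(\hat r_O\ge t)\le e^{-nI(t)}$. For every consistent sequence $T_n$,*

$$\liminf_{n\to\infty}n^{-1}\log P(T_n\ge t)\ge-I(t).$$

**Proof.** Markov's inequality gives $P(Z_t\ge0)\le E\,e^{\lambda_tZ_t}=e^{-nI(t)}$. For $\lambda>\lambda_t$ we have $r(t,\lambda)>t$, so $P_{t,\lambda}(T_n\ge t)\to1$. Lemma 2 applies with $\Delta=\lambda\,dK_t/d\lambda-K_t(\lambda)$, which tends to $I(t)$ as $\lambda\downarrow\lambda_t$. $\square$

Theorem 3 leaves a subexponential factor undetermined. To determine it, we must control the bias more closely. Call $T_n$ *balanced* if, under every reweighting, each of the events $\{T_n\ge r'\}$ and $\{T_n\le r'\}$ has probability at least $1/2-o(n^{-1/2})$, where $r'$ is the true ratio.

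Put $\hat u=u_{\hat r_O}$, let $\bar u_i$ be its mean over sample $i$, and define

$$\hat d=-\frac{\sum_{i,j}\{\hat u(w_{ij})-\bar u_i\}^3}{6\sum_{i,j}\{\hat u(w_{ij})-\bar u_i\}^2},\qquad \hat r_*=\hat r^{[\hat d]}, \tag{4.1}$$

with $0/0=0$. Because $0<\hat u<1$, we always have $|\hat d|\le1/6$. The population version is $d_t=-\kappa_3/(6\kappa_2)$. Here $\kappa_k$ is the average, with weights $s_i$, of the $k$th central moments of $u_t$ under the two densities of the problem $\nu_t$.

**Theorem 4.** *Suppose the distribution of $l$ under $p_1$ has no atoms. Then $\hat r_*$ is balanced. For every $t\in(r,l_+)$ and every balanced sequence $T_n$,*

$$\liminf_{n\to\infty}\frac{P(T_n\ge t)}{P(\hat r_*\ge t)}\ge1,\qquad\text{and}\qquad\lim_{n\to\infty}\frac{P(\hat r_*\ge t)}{P(\hat r_O\ge t)}=e^{-\lambda_td_t}.$$

The proof is in the Appendix. The same estimator $\hat r_*$ is best for all these problems and thresholds, and in both tails. It is therefore also best for two-sided error probabilities. The last limit can lie on either side of one, because $\hat r_O$ is generally not balanced.

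## 5. Other Choices of $\alpha$

In MW, iteration is a device for catching up with the oracle. In terms of error probabilities, it overtakes the oracle.

**Theorem 5.** *Let $r<t<l_+$, and let $\alpha>0$ satisfy $\int\alpha q_1q_2\,d\nu<\infty$. Unless $\alpha$ is almost everywhere proportional to $\alpha_t$,*

$$\liminf_{n\to\infty}n^{-1}\log P(\hat r_\alpha\ge t)>-I(t).$$

*In particular, $P(\hat r_{\alpha_r}\ge t)/P(\hat r_O\ge t)$ grows at least exponentially in $n$.*

**Proof.** Let $Q_1,Q_2$ be the sampling distributions of the problem $\nu_t$, and write $u=u_t$. On pairs $g=(g_1,g_2)$ of bounded functions with $E_{Q_i}g_i=0$, define the linear functionals

$$A(g)=E_{Q_2}(q_1\alpha g_2)-t\,E_{Q_1}(q_2\alpha g_1),\qquad B(g)=\sum_is_iE_{Q_i}(ug_i).$$

Since $u$ is not constant, $B\ne0$.

Suppose $A$ is not a multiple of $B$. Choose $g$ with $A(g)=1$ and $B(g)=-1$, and put $R_i=(1+\eta g_i)Q_i$ for small $\eta>0$. The bridge identity under $\nu_t$ gives $E_{R_2}(q_1\alpha)-tE_{R_1}(q_2\alpha)=\eta$. Hence, under $R$, the estimator $\hat r_\alpha$ converges to a limit above $t$. Also, $\log(dQ_i/dp_i)$ equals $\lambda_tu$ plus a constant, so

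$$\Delta(R\,|\,\nu)=\Delta(R\,|\,\nu_t)+I(t)+\eta\lambda_tB(g)=I(t)-\eta\lambda_t+O(\eta^2).$$

Lemma 2 gives the strict inequality.

Suppose instead that $A=bB$. Then there are constants $a_1,a_2$ such that, almost everywhere,

$$q_1\alpha=a_2+bs_2u,\qquad tq_2\alpha=a_1+bs_1(1-u).$$

Substituting into the identity $s_1(1-u)q_1=s_2u\,tq_2$ gives $a_2s_1(1-u)=a_1s_2u$. As $u$ is not constant, $a_1=a_2=0$. Thus $\alpha\propto u/q_1\propto\alpha_t$.

Finally, $\alpha_r$ is not proportional to $\alpha_t$, because $l$ is not constant. $\square$

A fixed bridge can therefore attain the best exponent at one threshold at most. Among all estimators, the next result shows that $\hat r_O$ is essentially the only one that always attains it. Any other must imitate $\hat r_O$ even on draws from the wrong distributions.

**Theorem 6.** *Suppose that $T_n$ has error exponents at least as large as those of $\hat r_O$, in both tails, under every reweighting and at every threshold in $(l_-,l_+)$. Let $\Delta(R\,|\,\nu)<\infty$, with $l$ not almost surely constant under $s_1R_1+s_2R_2$. If the samples are drawn independently from $R_1$ and $R_2$, then $T_n$ and $\hat r_O$ converge in probability to the same limit.*

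The proof is in the Appendix.

## 6. Two Illustrations

(I) *Two points.* This example shows that the oracle's loss in exponent has no universal bound. Let $n_1=n_2$, let $\nu$ be counting measure on $\{0,1\}$, and take

$$q_1=(a,1-a),\qquad q_2=(1-b,b),\qquad t=\frac{a(1-a)}{b(1-b)},\qquad 0<b<a<\tfrac12 .$$

Here $r=1$. The weights $h=(b/a,\ (1-b)/(1-a))$ give the densities $(b,1-b)$ and $(1-a,a)$, and the ratio $t$. On two points the ratio determines the reweighting up to scale, so this problem is $\nu_t$. Since $I(t)$ is its divergence $\Delta$ from the original problem,

$$I(t)=\frac{a-b}{2}\log\frac{a(1-b)}{b(1-a)} .$$

With probability $(1-a)^{n/2}$, the whole first sample falls at the point $1$. On that event the oracle estimator converges to

$$\frac{1-a+b}{b}\left\{\frac{a(1-b)}{1+a-b}+\frac{b(1-a)}{1-a+b}\right\}.$$

Put $a=\gamma b$ with $\gamma>1$, and let $b\to0$. This value tends to $\gamma+1$, while $t\to\gamma$. For small $b$, the oracle's exponent is thus at most $-\frac12\log(1-a)$, and

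$$\frac{I(t)}{-\frac12\log(1-a)}\longrightarrow\Big(1-\frac1\gamma\Big)\log\gamma .$$

The limit exceeds $2$ for a tenfold error, and it is unbounded in $\gamma$.

(II) *Two normal densities.* Take the example of MW, with $q_1$ the $N(0,1)$ density and $q_2$ the $N(\mu,1)$ density, $\mu\ne0$. Then $\log l$ is normal, so Corollary 1 and Theorems 1–6 all apply.

The geometric bridge $\alpha=(q_1q_2)^{-1/2}$ has exponent zero. Its denominator is at most $2$ with probability at least $1/2$. On that event, a single draw in the second sample with $\sqrt l\ge2tn_2$ makes the estimate at least $t$. Such a draw has probability at least $\exp\{-O(\log^2n)\}$.

No fixed number of iterations from a fixed starting value satisfies the hypothesis of Theorem 6. To see this, let $R_1$ be $p_1$ conditioned on $\{l>c\}$, and let $R_2$ be $p_2$ conditioned on $\{l<c\}$. Under $R$, the iteration map converges locally uniformly to

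$$M(t)=E_{R_2}(q_1\alpha_t)/E_{R_1}(q_2\alpha_t).$$

Now $d\log M/d\log t$ is a weighted mean of $1-u_t$ under $R_1$ minus one under $R_2$, and so it is negative. Hence $M$ is injective, and its iterates never reach its fixed point unless they start there. The fixed point increases strictly with $c$, so we can choose it to differ from the starting value. The iterate and $\hat r_O$ then have different limits under $R$.

## 7. Extensions – When There Are More Than Two Densities

Let $q_1,\dots,q_m$ be positive and integrable on $\Omega$. Take $n_i=s_in$ independent draws from each $p_i$, with fixed $s_i>0$. Put $\vec r=(c_1/c_2,\dots,c_1/c_m)$. Let $\vec r_O$ be the estimator of Geyer (1994), which maximizes (7.5) of MW and is known in chemistry as MBAR (Shirts and Chodera (2008)).

MW asked whether $\vec r_O$ is optimal within their classes (7.3) and (7.4). Its optimality in asymptotic variance is now known (Gill, Vardi and Wellner (1988), Tan (2004)). It also holds at fixed tolerances, against all consistent estimators.

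**Theorem 7.** *Let $\phi$ be a continuous real function on $(0,\infty)^{m-1}$. Suppose $T_n$ converges in probability to the true value of $\phi(\vec r)$ under every reweighting. Then, for every closed set $C$ contained in an open set $G$ of the real line,*

$$\limsup_{n\to\infty}n^{-1}\log P\{\phi(\vec r_O)\in C\}\ \le\ \liminf_{n\to\infty}n^{-1}\log P(T_n\in G).$$

The proof is in the Appendix. For example, let $\phi$ be one log ratio. Let $C$ consist of the values in error by at least $\varepsilon$, and $G$ of those in error by more than $\varepsilon'$, for any $\varepsilon'<\varepsilon$. The competitor may be designed for this one ratio and this one tolerance.

## 8. Extensions – When the Draws Are Dependent

MW sought estimators that perform well when the effective sample sizes are unknown. If the dependence may be arbitrarily strong, no estimator has the property of Theorem 3.

Let $\Omega=\{0,1\}$, $q_1=(1,2)$, $q_2=(2,1)$, $n_1=n_2$ and $0<\eta\le1/2$. Call a stationary chain *sticky* if at each step it redraws from its target with probability $\eta$ and otherwise stays put. Consider two problems.

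- In problem A, $\nu=(1,\eta)$, so $r<1$. Sample 1 is independent and sample 2 is sticky.
- In problem B, $\nu=(\eta,1)$, so $r>1$. Sample 2 is independent and sample 1 is sticky.

In both, the two samples are independent of each other.

**Proposition 1.** *Every estimator $T$ satisfies*

$$P_A(T\ge1)+P_B(T\le1)\ge\tfrac{\eta}{3}\,e^{-2\eta n},$$

*whereas $P_A(\hat r_{1/q_1}\ge1)$ and $P_B(\hat r_{1/q_2}\le1)$ are both at most $(6\eta)^{n/3}$.*

**Proof.** Consider the outcome in which sample 1 is all zeros and sample 2 is all ones. Under either problem its probability is at least

$$(1+2\eta)^{-n/2}\,\frac{\eta}{2+\eta}\,(1-\eta)^{n/2}\ge\tfrac\eta3\,e^{-2\eta n}.$$

Given this outcome, $T$ has the same distribution under both problems, which proves the first claim.

In problem A, $\hat r_{1/q_1}\ge1$ requires at least $n/3$ ones in sample 1. This has probability at most $2^{n/2}(2\eta)^{n/3}\le(6\eta)^{n/3}$. Problem B is symmetric. $\square$

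As $\eta\to0$, every estimator thus attains a vanishing fraction of the best exponent on at least one of the two problems.

## 9. Epilogue – Related Work and Open Problems

The first-order efficiency of $\hat r_O$ is well established. Besides the papers cited in Section 7, see the likelihood derivations of Kong et al. (2003) and Shirts et al. (2003).

The closest work is Micaletto (2026). That paper uses the first equality in (2.1), a device going back to Huber (1964), to obtain Bernstein and Berry–Esseen bounds for $\hat r_O$. It also proves a two-point lower bound by reweighting the base measure. Let $\sigma$ be the asymptotic standard error of $\log\hat r_O$, let $\delta<1/4$, and suppose $\mathrm{Var}(Z_r)\ge144\log(2/\delta)$. Its upper and lower bounds on the error at level $\delta$ are then $3\sigma\{\log(2/\delta)\}^{1/2}$ and $\frac14\sigma\{\log(1/(4\delta))\}^{1/2}$. The reweighting used there is linear in $u_r$. Ours is exponential in $u_t$, with $t$ the threshold, and this is why $\hat r_O$ attains (3.2) exactly. That paper also gives finite-sample bounds for several densities and for Markov chains, which we do not improve.

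The general ideas behind our proofs are classical. Birnbaum (1961) compared estimators through their one-sided error probabilities. Huber (1968) and Pfanzagl (1979) derived exact optimality of estimators from the Neyman–Pearson lemma in other models. Lemma 2 is the argument of Bahadur (1960). Kester and Kallenberg (1986) showed that Bahadur's bound can be attained in exponentially convex families, and the proof of Theorem 7 uses the same mechanism with several samples. The correction (4.1) is the usual skewness adjustment of a median, applied to parametric scores by Kenne Pagui, Salvan and Sartori (2017). Formula (A.2) below is the estimate of Bahadur and Ranga Rao (1960). To our knowledge, the link between (2.1) and (2.2), and the resulting optimality and uniqueness theorems for bridge sampling, are new.

Our criterion is error probability, and we make no claim about finite-sample mean-square error. We do not know the smallest constant that can replace $2$ in Theorem 2. Nor do we know whether Corollary 1 has an analogue for three or more densities, where the representation (2.1) is no longer available.

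## Appendix

**Proof of Theorem 4.** Fix $t\in(l_-,l_+)$ and work first under $P_t$. Since $s_1$ is fixed, the draws can be grouped into independent, identically distributed blocks of fixed size. The contribution of a block to $Z_t$ is bounded and centered. It has no atoms, and so it is not lattice.

Put $v=n\kappa_2$. Esseen's expansion (Feller (1971), Section XVI.4, Theorem 1) states that, uniformly in $x$,

$$P_t(Z_t\le x\sqrt v)=\Phi(x)+\frac{n\kappa_3}{6v^{3/2}}(1-x^2)\Phi'(x)+o(n^{-1/2}).$$

For each fixed $d$, it follows that

$$P_t(Z_t\ge d)=\frac12-\frac{d-d_t}{\sqrt{2\pi v}}+o(n^{-1/2}). \tag{A.1}$$

The expansion also shows two facts about the measure $\sqrt{2\pi v}\,P_t(Z_t\in\cdot)$. The mass of each bounded interval tends to its length, and the masses of all unit intervals are uniformly bounded. For $t>r$, formula (2.2) therefore gives

$$P(Z_t\ge d)=e^{-nI(t)}E_{P_t}\big[e^{-\lambda_tZ_t}1_{\{Z_t\ge d\}}\big]\sim\frac{e^{-nI(t)-\lambda_td}}{\lambda_t\sqrt{2\pi v}}. \tag{A.2}$$

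Next, for each $\eta>0$ the event $N=\{|\hat d-d_t|>\eta\}$ has exponentially small $P_t$-probability. Indeed, by Theorem 3 applied to $\nu_t$, the estimate $\hat r_O$ leaves any fixed neighborhood of $t$ with exponentially small probability. Moreover $|u_{t'}-u_t|\le|\log(t'/t)|/4$. Hoeffding's inequality controls the first three sample moments of $u_t$, and $\kappa_2>0$.

We have $\{\hat r_*\ge t\}=\{Z_t\ge\hat d\}$. Outside $N$, this event lies between $\{Z_t\ge d_t+\eta\}$ and $\{Z_t\ge d_t-\eta\}$. Since $\eta$ is arbitrary, (A.1) gives $P_t(\hat r_*\ge t)=1/2+o(n^{-1/2})$. The same argument applies to $\{\hat r_*\le t\}$. Any reweighting can play the role of $\nu_t$, with $t$ its own ratio. Hence $\hat r_*$ is balanced.

Now let $t>r$. On $\{Z_t\ge\hat d\}$ we have $e^{-\lambda_tZ_t}\le e^{\lambda_t/6}$, and this weight is also bounded on the two comparison events. The part of each event inside $N$ thus has $P$-probability at most a constant times $e^{-nI(t)}P_t(N)$, which is negligible compared with (A.2). Letting $\eta\to0$ yields

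$$P(\hat r_*\ge t)\sim\frac{e^{-nI(t)-\lambda_td_t}}{\lambda_t\sqrt{2\pi v}}. \tag{A.3}$$

Dividing by (A.2) with $d=0$ gives the stated limit.

Finally, let $T_n$ be balanced. By (A.1), $P_t(T_n\ge t)\ge P_t(Z_t\ge d_t+\eta)$ for large $n$. Then (3.1) gives $P(T_n\ge t)\ge P(Z_t\ge d_t+\eta)$. By (A.2) and (A.3), the lower limit in the theorem is at least $e^{-\lambda_t\eta}$. Let $\eta\to0$. $\square$

**Proof of Theorem 6.** Put $z(t)=\sum_is_iE_{R_i}(u_t)-s_1$. This function is continuous and strictly decreasing. Since $u_t-s_1$ has the sign of $l-t$, the assumption on $l$ places its root $t_0$ in $(l_-,l_+)$. Under $R$ we have $Z_t/n\to z(t)$, so $\hat r_O\to t_0$.

Suppose $T_n$ does not converge to $t_0$. By symmetry, we may assume that for some $t\in(t_0,l_+)$ the $R$-probability of $\{T_n\ge t\}$ stays away from zero along a subsequence. Replace $\nu$ by $\nu_t$. This preserves the class of reweightings and the finiteness of $\Delta(R\,|\,\nu)$. Now $K_t$ has its minimum, zero, at the origin.

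For $\lambda>0$, consider the problem $\nu_{t,-\lambda}$, whose ratio is below $t$. Its function $K_t$ is $x\mapsto K_t(x-\lambda)-K_t(-\lambda)$. The exponent of $\hat r_O$ at $t$ on this problem is therefore $K_t(-\lambda)$. On the other hand,

$$\Delta(R\,|\,\nu_{t,-\lambda})=\Delta(R\,|\,\nu)+\lambda z(t)+K_t(-\lambda).$$

Since $z(t)<0$, this is less than $K_t(-\lambda)$ for large $\lambda$. Lemma 2 then contradicts the hypothesis on $T_n$. $\square$

**Proof of Theorem 7.** Let $x=(q_2/q_1,\dots,q_m/q_1)$, and let $\Pi_i$ be the law of $x$ under $p_i$. For $y=(y_2,\dots,y_m)$, put $y_1=0$ and define

$$u_{y,i}=\frac{s_ie^{y_i}q_i}{\sum_ks_ke^{y_k}q_k},\qquad L_F(y)=\int\log\frac{\sum_ks_ke^{y_k}q_k}{\sum_ks_kq_k}\,dF-\sum_ks_ky_k .$$

Both fractions are functions of $x$, and $F$ is any probability measure on $(0,\infty)^{m-1}$.

The function $L_F$ is strictly convex. For $y\ne0$, dominated convergence gives $L_F(ay)/a\to\max_ky_k-\sum_ks_ky_k>0$ as $a\to\infty$. So $L_F$ has a unique minimizer $y(F)$, characterized by

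$$\int u_{y,i}\,dF=s_i,\qquad i=1,\dots,m. \tag{A.4}$$

For the pooled empirical measure, $e^{y(F)}=\vec r_O$. The integrand in $L_F$ is bounded and continuous in $x$. Weak convergence of $F$ therefore gives pointwise convergence of these convex functions, and hence convergence of their minimizers. Thus $y(F)$ is weakly continuous.

By Sanov's theorem (Dembo and Zeitouni (1998), Section 6.2), the $m$ independent empirical measures satisfy the large deviation upper bound on weakly closed sets, with rate $\Delta(R)=\sum_is_i\mathrm{KL}(R_i\|\Pi_i)$. Hence

$$\limsup n^{-1}\log P\{\phi(\vec r_O)\in C\}\le-\inf\Big\{\Delta(R):\ \phi(e^{y(F)})\in C,\ F=\sum_is_iR_i\Big\}. \tag{A.5}$$

If the infimum is infinite there is nothing to prove. Otherwise, take any $R$ in this set with $\Delta(R)<\infty$, and write $y=y(F)$. We construct a problem with true ratios $e^y$ and divergence at most $\Delta(R)$.

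Put $Q_i=u_{y,i}F/s_i$. By (A.4) these are probability measures, and $\sum_is_iQ_i=F$. Likewise $\Pi_i=u_{y^0,i}\Pi/s_i$, where $y^0=\log\vec r$ and $\Pi=\sum_is_i\Pi_i$. Therefore

$$\frac{dQ_i}{d\Pi_i}=h\,e^{y_i-y_i^0},\qquad h=\frac{dF}{d\Pi}\,\frac{u_{y,1}}{u_{y^0,1}} .$$

Under the base measure $h(x)\nu$, the $i$th normalizing constant is $c_ie^{y^0_i-y_i}=c_1e^{-y_i}$. So the true ratios are $e^y$, and the laws of $x$ are the $Q_i$.

By convexity, $\mathrm{KL}(F\|\Pi)\le\Delta(R)$. Since $\log(u_{y,1}/u_{y^0,1})$ is bounded, $\log h$ is $F$-integrable. Because $R$ and $Q$ have the same mixture,

$$\sum_is_i\int\log\frac{dQ_i}{d\Pi_i}\,dR_i=\int\log h\,dF+\sum_is_i(y_i-y^0_i)=\Delta(Q).$$

It follows that $\Delta(R)-\Delta(Q)=\sum_is_i\mathrm{KL}(R_i\|Q_i)\ge0$.

Now replace $h$ by $h_k=\min\{\max(h,1/k),k\}$, which defines a reweighting. By dominated convergence, $E_i(h_k)\to E_i(h)$ and $E_i(h_k\log h_k)\to E_i(h\log h)$. The ratios of these reweightings thus tend to $e^y$, and their divergences tend to $\Delta(Q)$. For large $k$ the true value of $\phi$ lies in $G$, so under that reweighting $T_n\in G$ with probability tending to one. Lemma 2, followed by $k\to\infty$, gives

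$$\liminf n^{-1}\log P(T_n\in G)\ge-\Delta(Q)\ge-\Delta(R).$$

Taking the supremum over $R$ and comparing with (A.5) completes the proof. $\square$
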